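\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\calP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\title{Short initialization experiments can force long dwell times in
unknown switched linear systems}
\author{Claude}
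\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how slowly an unknown switched linear system must switch
if its controller is designed from $n+k$ noiseless samples per mode,
where $n$ is the state dimension and $k\geq1$ is at most the number $m$
of inputs. For almost every plant, dwell time $\lceil n/k\rceil+1$
suffices, even if the switching signal is hidden. We prove a matching
lower bound for a random family of well-conditioned plants with $m/n$
sufficiently small. At dwell time $\lfloor(1-\eps)n/k\rfloor$, with high
probability, mode-dependent gains computed from any adaptive experiment
barely improve on the open-loop growth bound, even if the switching
signal is measured. The same holds for every causal controller whose
guarantee is uniform over the plants consistent with the data. For these
plants and controllers, each sample beyond the first $n$ is worth one
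actuator.
\end{abstract}

\section{Introduction}

A plant that jumps among finitely many stabilizable linear modes can be
stabilized with one feedback gain per mode, provided that the jumps are
far enough apart. The required separation is expressed as a dwell time
or an average dwell time~\cite{HM,GC}. If the modes are unknown, the
gains have to come from measurements, and the informativity
framework~\cite{Inf} shows that a record can determine a stabilizing
gain without determining a model. Eising, Liu, Mart\'inez and
Cort\'es~\cite{Src} build a switched controller on this observation.
They collect one such record per mode, detect the active mode online,
and apply the associated gain. An extension to noisy data appears
in~\cite{Jour}. The dwell time required in these works depends on
Lyapunov matrices computed from the records. They leave open how much of
it is caused by the records being too short for identification.

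Experiment length is better understood for a single mode. A controllable
system with $n$ states and $m$ inputs can be identified from $n+m$
samples chosen online~\cite{vW}. Shortest experiments for stabilization
are studied in~\cite{WP,SWC,PD}. Without prior data, any controller may
suffer a transient exponential in $n$~\cite{CH}, and with noise the
number of samples needed can be exponential~\cite{Tsi,Zeng}. None of
these results involves switching, and we know of no earlier lower bound
on the dwell time in terms of the number of samples.

In this paper, we prove such a bound with the sharp leading constant.
Suppose that $n+k$ samples per mode are allowed, with $1\leq k\leq m$.
An obvious strategy is to disconnect all but $k$ inputs and identify
what remains. For almost every plant, this handles dwell time
$\lceil n/k\rceil+1$. Our main result is that, for a random family of
well-conditioned plants with $m/n$ small, no experiment reaches dwell
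time $(1-\eps)n/k$. The experiment may be adaptive and randomized, reset
the state, and use inputs of any size. The bound covers all
mode-dependent gains computed from the data, whether or not the data
certify them. It also covers all causal controllers whose guarantee is
uniform over the consistent plants. Both are allowed to measure the
switching signal.

This limits what the architecture of~\cite{Src} can achieve. For our
plants, $n+1$ samples per mode meet all of its assumptions on the
initialization data. The resulting gains, however they are chosen, need
a dwell time of about $n$, even with instantaneous mode detection. When
$m$ is a small fixed fraction of $n$, identifying the same plants gives
a dwell time independent of $n$.

The proof first shows that, run backward in time, the dynamics available
to the designer have only $k$ inputs and hardly expand volume. It then
converts a successful controller into two nearly orthogonal matrices,
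each of which almost commutes with the orthogonal part of one mode. Such
a pair is ruled out by the asymptotic freeness of approximate
commutants, a phenomenon established for random unitaries by Jekel and
Kunnawalkam Elayavalli~\cite{JK}.

Section~\ref{sec:problem} states the problem.
Section~\ref{sec:design} gives the controller for the upper bound,
Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Problem formulation}\label{sec:problem}

We study\footnote{We write $|\cdot|$ for the Euclidean norm, and
$\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius
and nuclear norms. Singular values are $s_1\geq s_2\geq\cdots$. For
$X\in\R^{n\times n}$, we let $\tr_nX=\tr X/n$ and
$\|X\|_n=\|X\|_F/\sqrt n$. All experiments and design rules are assumed
measurable.} the plant
\begin{equation}\label{eq:sys}
 x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),
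\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $\sigma:\N\to\calP=\{1,\dots,p\}$. Put
$M_i=[A_i\ B_i]$, $z=(x,u)$ and $\Pi=[I_n\ 0]$, so that $\Pi z=x$. A
switching instant is a time $t\geq1$ with $\sigma(t)\neq\sigma(t-1)$. A
signal has \emph{dwell time} $\tau$ if its switching instants are at
least $\tau$ apart. It has \emph{average dwell time} $\tau$ with chatter
bound $N_0$ if, for every $w$, any $w$ consecutive times contain at most
$N_0+w/\tau$ switching instants.

The matrices $M_i$ are unknown. An \emph{experiment} takes finitely many
samples. Each time, it selects a mode $i$ and a vector $z\in\R^{n+m}$,
as a function of the earlier outcomes and an independent random seed,
and observes $M_iz$. Recording one trajectory per mode, as
in~\cite{Src}, is a special case. Let $T_i$ be the number of samples of
mode $i$, and let $V_i$ be the span of the corresponding vectors $z$.
The matrices consistent with these samples form the set
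\[
 \Sigma_i=\{M\in\R^{n\times(n+m)}: Mz=M_iz\ \ \forall z\in V_i\}.
\]
A \emph{causal controller} chooses $u(t)$ as a function of
$x(0),\dots,x(t)$ and $\sigma(0),\dots,\sigma(t)$. Giving it access to
$\sigma$ only strengthens a lower bound.

\begin{definition}[Rate under a dwell time]\label{def:rate}
A causal controller \emph{achieves rate $\rho>0$ under dwell time
$\tau$} for a plant if there are $c,r\geq0$ such that
\begin{equation}\label{eq:rate}
 |x(t)|\leq c\rho^t|x(0)|+r
\end{equation}
for all $t$, all $x(0)$ and all $\sigma$ with dwell time $\tau$. The
data are \emph{informative for rate $\rho$ under dwell time $\tau$} if
one causal controller does so, with the same $c$ and $r$, for all plants
in $\Sigma_1\times\dots\times\Sigma_p$.
\end{definition}

For $\rho<1$, inequality~\eqref{eq:rate} is the stability property
sought in~\cite{Src}. Informativity confines the controller as follows.

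\begin{lemma}[Confinement to the sampled subspaces]\label{lem:confine}
A controller that witnesses informativity keeps $z(t)\in V_{\sigma(t)}$
for all $t$, all $x(0)$ and all $\sigma$ with dwell time $\tau$.
\end{lemma}
\begin{proof}
Let $t$ be the first time at which this fails. All consistent plants
produce the same $z(0),\dots,z(t)$. Since $z(t)\notin V_{\sigma(t)}$,
the vector $Mz(t)$ is unbounded as $M$ ranges over $\Sigma_{\sigma(t)}$.
This contradicts~\eqref{eq:rate} at time $t+1$.
\end{proof}

\begin{problem}[Samples versus dwell time]
Let $1\leq k\leq m$ and allow $n+k$ samples per mode. Find the least
dwell time under which an experiment can deliver either informative data
for some rate $\rho<1$, or gains $K_i$ such that $u=K_\sigma x$ achieves
such a rate for the true plant.
\end{problem}

\section{Switched controller design}\label{sec:design}

The upper bound combines standard ingredients. It serves as the
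benchmark for Section~\ref{sec:lower}.

\subsection{Initialization step}

Let $\nu=\lceil n/k\rceil$. Denote by $\hat B_i$ the first $k$ columns
of $B_i$, and by $b_i$ its first column. Throughout this section the
last $m-k$ inputs are zero, and $\hat u$ denotes the first $k$.

\begin{assumption}[Generic plant]\label{ass:generic}
The vectors $b_1,\dots,b_p$ are distinct, and
$\rank[\hat B_i\ A_i\hat B_i\ \cdots\ A_i^{\nu-1}\hat B_i]=n$ for all
$i$.
\end{assumption}

The rank condition holds for $k$ chains of delays of length at most
$\nu$. Thus Assumption~\ref{ass:generic} fails only on a proper
algebraic set, which has measure zero.

\begin{lemma}[Initialization with $n+k$ samples]\label{lem:init}
Under Assumption~\ref{ass:generic}, one trajectory of $n+k$ samples per
mode, with inputs chosen online, determines the pairs $(A_i,\hat B_i)$
and gains $\hat K_i$ with $(A_i+\hat B_i\hat K_i)^\nu=0$. Assumptions 1
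and 2 of~\cite{Src} then hold for every decay rate $\lambda\in(0,1)$.
\end{lemma}
\begin{proof}
For a controllable pair with $n$ states and $k$ inputs, the online rule
of~\cite[Thm.~1]{vW} makes the first $n+k$ state-input vectors linearly
independent. This determines $(A_i,\hat B_i)$. Its controllability
indices are at most $\nu$, so the Brunovsk\'y form~\cite{Bru} provides
$\hat K_i$.

The assumptions of~\cite{Src} ask for controllable modes, disjoint sets
$\Sigma_i$, and for each $i$ a gain and a quadratic Lyapunov function
with decay rate $\lambda$ valid on all of $\Sigma_i$. The first two
follow from Assumption~\ref{ass:generic}. For the third,
$C=A_i+\hat B_i\hat K_i$ is the same throughout $\Sigma_i$, and
$P=\sum_{t<\nu}\lambda^{-t}(C^t)^\top C^t$ satisfies
$C^\top PC=\lambda(P-I)$.
\end{proof}

\subsection{Mode detection and stabilization}

We use an input that separates the predictions of the modes, as in
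active mode observation~\cite{BBS}, with an excitation proportional to
the state, as in~\cite{RDT,Jour}. Fix $\bar\alpha\in(0,1]$. The
controller stores an estimate $j\in\calP$, initially arbitrary, and
applies
\begin{equation}\label{eq:ctrl}
 \hat u(t)=\hat K_jx(t)+\alpha(t)|x(t)|e_1 .
\end{equation}
If $x(t)\neq0$, it picks $\alpha(t)\in[0,\bar\alpha]$ such that the $p$
vectors $A_ix(t)+\hat B_i\hat u(t)$ are distinct. This is possible
because each pair of modes excludes at most one value. Then $x(t+1)$
reveals $\sigma(t)$, which becomes the new estimate. If $x(t)=0$, the
state stays at zero.

\begin{theorem}[Sufficient dwell time]\label{thm:upper}
Let Assumption~\ref{ass:generic} hold and take the data of
Lemma~\ref{lem:init}. For all $\rho>0$, $\tau>\nu$ and $N_0\geq1$ there
are $\bar\alpha$ and $c$ such that~\eqref{eq:ctrl} gives
$|x(t)|\leq c\rho^t|x(0)|$ for all consistent plants and all signals
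with average dwell time $\tau$ and chatter bound $N_0$. In particular,
the data are informative for every rate under dwell time
$\lceil n/k\rceil+1$.
\end{theorem}
\begin{proof}
Let $\Theta=1+\max_{i,j}\|A_i+\hat B_i\hat K_j\|+\max_i|b_i|$. Each step
multiplies $|x|$ by at most $\Theta$. Choose an integer $w$ with
$w>\nu(N_0+1+w/\tau)$. Any $w$ consecutive times then contain $\nu+1$
consecutive times with the same mode $i$.

During the last $\nu$ of these, either $x=0$ or the estimate is $i$. The
state is therefore multiplied by $\nu$ matrices $C+\Delta_t$ of norm at
most $\Theta$, where $C^\nu=0$ and $\|\Delta_t\|\leq\bar\alpha\Theta$.
By telescoping, their product has norm at most
$\nu\bar\alpha\Theta^\nu$. Hence
$|x(t+w)|\leq\nu\bar\alpha\Theta^w|x(t)|$ for all $t$. It suffices to
take $\bar\alpha\leq\rho^w/(\nu\Theta^w)$. All constants depend on the
plant only through the data.
\end{proof}

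\section{Lower bound on the dwell time}\label{sec:lower}

The design above ignores $m-k$ actuators. We now show that this can be
essentially optimal. For $a,\xi>0$, consider the random plant
\begin{equation}\label{eq:ensemble}
 M_i=a(W_i+\xi\Gamma_i),\qquad i\in\calP .
\end{equation}
Here $W_i$ is uniformly distributed on the $n\times(n+m)$ matrices with
orthonormal rows, $\Gamma_i$ has independent $N(0,1/n)$ entries, and all
these matrices are independent. The designer knows this law. It has a
density, so Theorem~\ref{thm:upper} applies almost surely.

\begin{theorem}[Necessary dwell time]\label{thm:lower}
For all $\eps\in(0,\frac12)$ and $p\geq2$ there are $\xi,\delta>0$ with
the following property. Let $a>0$, $1\leq k\leq m\leq\delta n$, and
\[
 \tau_0=\lfloor(1-\eps)n/k\rfloor .
\]
Apply any experiment to the plant~\eqref{eq:ensemble}, and compute gains
$K_1,\dots,K_p$ from its outcomes and seed by any rule. With probability
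at least $1-\eps$, all singular values of all $M_i$ lie in
$[(1-\eps)a,(1+\eps)a]$ and, if $T_i\leq n+k$ for at least two modes,
then
\begin{enumerate}
\item the feedback $u=K_\sigma x$ does not achieve rate $(1-\eps)a$
under dwell time $\tau_0$ for the true plant;
\item the data are not informative for rate $(1-\eps)a$ under dwell time
$\tau_0$.
\end{enumerate}
\end{theorem}

The zero input achieves rate $(1+\eps)a$ on these plants. So feedback is
almost useless up to dwell time $(1-\eps)n/k$, whereas every rate is
available from $\lceil n/k\rceil+1$ on. If $(1-\eps)a\geq1$, the theorem
excludes stabilization. For $k=m$ the data can identify the plant, and
(ii) becomes a bound on all model-based causal controllers.

We next spell out the consequence for~\cite[Thm.~IV.1]{Src}. That result
uses $\lambda\in(0,1)$ and $P_i\succ0$ with
\begin{equation}\label{eq:lyap}
 (A_i+B_iK_i)^\top P_i(A_i+B_iK_i)\preceq\lambda P_i ,
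\end{equation}
and $\mu=\max_{i,j}\|P_iP_j^{-1}\|$. Even when detection takes no time,
it requires an average dwell time $\tau>1+\ln\mu/\ln(1/\lambda)$.

\begin{corollary}[Mismatch of the Lyapunov functions]\label{cor:mu}
Suppose that $(1-\eps)a\geq1$ and that conclusion (i) of
Theorem~\ref{thm:lower} holds. Then every solution of~\eqref{eq:lyap}
satisfies
\[
 \mu>\Big(\frac{(1-\eps)^2a^2}{\lambda}\Big)^{\tau_0},\qquad
 1+\frac{\ln\mu}{\ln(1/\lambda)}>(1-\eps)\frac nk .
\]
\end{corollary}
\begin{proof}
We have $P_i\preceq\mu P_j$ for all $i,j$. Under dwell time $\tau_0$,
the function $x^\top P_\sigma x$ therefore grows over $t$ steps by a
factor of at most $\mu^{1+t/\tau_0}\lambda^t$. The gains achieve rate
$(\lambda\mu^{1/\tau_0})^{1/2}$, which must exceed $(1-\eps)a$. This is
the first inequality. It gives $\mu>\lambda^{-\tau_0}$, hence the second.
\end{proof}

\begin{remark}[Short informative records exist]
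The bound does not follow from the rank of the data alone. Someone who
knows the plant can take $n$ samples spanning the graph of a deadbeat
gain that uses all $m$ inputs. These data are informative for every rate
under dwell time $\lceil n/m\rceil$. For $k$ well below $m$,
Theorem~\ref{thm:lower} says that an experiment is unlikely to find
them.
\end{remark}

\begin{remark}[Scope]
Appending zero columns to the $B_i$ gives examples with any larger
number of inputs, for the same range of $k$. The theorem does not cover
controllers that keep learning online with plant-dependent constants,
such as that of~\cite{RDT}, since these take additional samples.
\end{remark}

The rest of the section proves Theorem~\ref{thm:lower}. In the lemmas,
$a=1$ and $\delta\leq\xi\leq1/12$. An event holds \emph{with high
probability} (w.h.p.) if its probability tends to one as $\delta\to0$
with $\xi$ fixed, uniformly in $n,m,k$, the experiment and the design
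rule. Note that $n\geq1/\delta$. We use the following standard facts.
\begin{itemize}
\item[(F1)] An $n\times N$ standard Gaussian matrix has norm above
$\sqrt n+\sqrt N+t$ with probability at most $e^{-t^2/2}$~\cite{DS}.
Thus $\|\Gamma_i\|\leq3$ w.h.p., and then the singular values of $M_i$
lie in $[1-3\xi,1+3\xi]\subset[e^{-4\xi},e^{3\xi}]$.
\item[(F2)] For a centered Gaussian vector $g$ and a fixed $y$, the norm
$|y+g|$ stochastically dominates $|g|$~\cite{And}.
\item[(F3)] If $O$ is Haar distributed on $O(n)$ and $j\neq0$ is fixed,
then $\tr_nO^j\to0$ in probability as $n\to\infty$~\cite[Ch.~4]{Mec}.
\item[(F4)] For $n\geq3$, a function on $SO(n)$ that is
$\kappa$-Lipschitz for $\|\cdot\|_F$ deviates from its Haar mean by more
than $t$ with probability at most $2e^{-c_0nt^2/\kappa^2}$, where
$c_0>0$ is absolute~\cite[Ch.~5]{Mec}.
\item[(F5)] For square matrices,
$\prod_{j\leq l}s_j(XY)\leq\prod_{j\leq l}s_j(X)s_j(Y)$
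\cite[Thm.~3.3.4]{HJ}.
\end{itemize}

\subsection{What the samples reveal}

We begin with a rotation argument that is standard in query lower
bounds; see~\cite{BHSW,CH}.

\begin{lemma}[Adaptive sampling]\label{lem:adaptive}
Let $M$ be a random $n\times N$ matrix whose law is invariant under
right multiplication by orthogonal matrices. Let $q_1,\dots,q_N$ be an
orthonormal basis in which $q_t$ is a function of
$Mq_1,\dots,Mq_{t-1}$. Then $M[q_1\ \cdots\ q_N]$ has the law of $M$.
\end{lemma}
\begin{proof}
Complete $q_1,\dots,q_t$ by a fixed rule to an orthogonal matrix $Q_t$,
with $Q_0=I$. Then $Q_{t+1}=Q_t\diag(I_t,\Omega_t)$, where $\Omega_t$ is
orthogonal and depends only on the first $t$ columns of $MQ_t$. If
$MQ_t$ has the law of $M$, then the conditional law of its other
columns, given the first $t$, is right invariant. Hence $MQ_{t+1}$ has
the law of $M$ too.
\end{proof}

\begin{lemma}[Gaussian completion]\label{lem:gauss}
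Fix a subspace $S\subseteq\R^d$ of codimension $h\leq m$ and vectors
$y_1,\dots,y_h\in\R^d$. Let $v_j=y_j+\xi g_j$ with independent
$g_j\sim N(0,I_d/n)$. Let $D$ be the product over $j$ of the distances
from $v_j$ to $S+\spn(v_1,\dots,v_{j-1})$. Then $D\geq e^{-\xi n}$
w.h.p., uniformly in $S$ and the $y_j$.
\end{lemma}
\begin{proof}
A chi variable with $j$ degrees of freedom satisfies
$\E\chi_j^{-1/2}\leq(c_1/j)^{1/4}$ for an absolute $c_1\geq1$. The
successive subspaces almost surely have codimensions $h,\dots,1$.
Conditioning successively and using (F2),
\[
 \E D^{-1/2}\leq\Big(\frac{(c_1n/\xi^2)^h}{h!}\Big)^{1/4}
 \leq\Big(\frac{ec_1}{\xi^2\delta}\Big)^{\delta n/4}.
\]
The last step uses $h!\geq(h/e)^h$ and the fact that $(eb/h)^h$
increases in $h$ for $h\leq b$. For small $\delta$, the right side is at
most $e^{\xi n/4}$. By Markov's inequality, $D<e^{-\xi n}$ has
probability at most $e^{-\xi n/4}$.
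\end{proof}

The next lemma is the only step that uses the sample budget. We will
apply it to $V_i$ and to the graph of $K_i$.

\begin{lemma}[Backward dynamics with $k$ inputs]\label{lem:backward}
Fix a mode $i$ and a rule that, whenever $T_i\leq n+k$, computes from
the outcomes and seed a subspace $Z\subseteq\R^{n+m}$ with
$\dim Z\leq n+k$. Then w.h.p.\ either $T_i>n+k$, or there are
$F\in\R^{n\times n}$ and a subspace $H\subseteq\R^n$ with $\dim H\leq k$
such that
\begin{align}
 \Pi z-FM_iz&\in H&&\forall z\in Z,\label{eq:back}\\
 s_1(F)\cdots s_l(F)&\leq e^{10\xi n}&&\forall l\leq n.\label{eq:vol}
\end{align}
\end{lemma}
\begin{proof}
Condition on the seed and on the other modes, and drop the index $i$. If
the experiment requests more than $n+k$ samples of this mode, stop it
before it takes the extra sample and put $Z=\{0\}$. Discard linearly
dependent queries, orthonormalize the others, and complete them by a
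fixed rule to an orthonormal basis $q_1,\dots,q_{n+m}$. This basis
satisfies the hypothesis of Lemma~\ref{lem:adaptive}. Let $d=m-k$ and
\[
 G=M[q_1\ \cdots\ q_{n+k}],\quad R=M[q_{n+k+1}\ \cdots\ q_{n+m}].
\]
The basis and $Z$ are functions of $G$. Applying
Lemma~\ref{lem:adaptive} to $\Gamma$, conditionally on $W$, gives
\begin{equation}\label{eq:fresh}
 R=\bar R+\xi\Gamma',
\end{equation}
where $\bar R$ is a function of $(W,G)$, and $\Gamma'$ is independent of
$(W,G)$ with independent $N(0,1/n)$ entries.

\emph{Step 1: the sampled directions.} Let $W_A$ consist of the first
$n$ columns of $W$. Since $I-W_AW_A^\top$ has rank at most $m$, there is
an orthonormal basis $v_1,\dots,v_n$, depending only on $W$, such that
$W_A$ is isometric on $\spn(v_1,\dots,v_{n-m})$. If $\|\Gamma\|\leq3$,
the vectors $Av_1,\dots,Av_{n-m}$ span a volume of at least
$(1-3\xi)^n\geq e^{-4\xi n}$. Given $W$ and these vectors,
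Lemma~\ref{lem:gauss} applies to the other $Av_j$. So
$|\det A|\geq e^{-5\xi n}$ w.h.p. By Lemma~\ref{lem:adaptive}, the first
$n$ columns of $G$ have the law of $A$. Hence, w.h.p.,
\begin{equation}\label{eq:detG}
 \det(GG^\top)^{1/2}\geq e^{-5\xi n}.
\end{equation}

\emph{Step 2: a determinant identity.} Let $V=\spn(q_1,\dots,q_{n+k})$
and $\mathcal K=V\cap\ker M$. The subspace $\mathcal K$ is a function of
$G$ and almost surely has dimension $k$. Choose, as a function of $G$,
an $n$-dimensional subspace $\hat Z\subseteq\mathcal K^\perp$ that
contains or is contained in $Z\cap\mathcal K^\perp$. In both cases
$Z\cap\hat Z$ has codimension at most $k$ in $Z$, because
$\dim\mathcal K=k$ and $\dim Z\leq n+k$.

Use orthonormal coordinates on
$\mathcal K^\perp=(V\cap\mathcal K^\perp)\oplus V^\perp$ in which $M$
becomes $[G_0\ R]$. Here $G_0$ is square and $G_0G_0^\top=GG^\top$. In
these coordinates, let $[E\ L]$ be an orthogonal matrix whose first $n$
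columns $E$ span $\hat Z$. Write $L^\top=[L_1\ L_2]$ with
$L_2\in\R^{d\times d}$, and put $J=L_1G_0^{-1}$. Then
\begin{align}
 \big|\det([G_0\ R]E)\big|
 &=\left|\det\begin{bmatrix}G_0&R\\L_1&L_2\end{bmatrix}\right|\notag\\
 &=|\det G_0|\,|\det(L_2-JR)|.\label{eq:schur}
\end{align}
The first equality follows on multiplying the block matrix by $[E\ L]$,
and the second is the Schur complement formula. If $d=0$, the last
factor is one.

\emph{Step 3: the unsampled directions.} After rotating the columns of
$L$, we may assume that the rows of $J$ are $s_jw_j^\top$, with
$s_j\geq0$ and orthonormal $w_j$. All these choices depend only on $G$.
Call row $j$ \emph{light} if $s_j\leq1/8$, and \emph{heavy} otherwise.

Suppose $\|M\|\leq2$, and let $y$ be a unit vector supported on the
light indices. Then $|y^\top L_1|=|y^\top JG_0|\leq1/4$. Since $L^\top$
has orthonormal rows, $|y^\top L_2|\geq3/4$. Also
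$|y^\top JR|\leq1/4$. Thus the light rows of $L_2-JR$ form a matrix
whose singular values are at least $1/2$.

By~\eqref{eq:fresh}, heavy row $j$ of $L_2-JR$, divided by $s_j$, equals
a function of $(W,G)$ minus $\xi w_j^\top\Gamma'$. Given $(W,G)$, these
Gaussian vectors are independent of each other and of the light rows.
Lemma~\ref{lem:gauss}, with $S$ the span of the light rows, gives w.h.p.
\begin{equation}\label{eq:detJ}
 |\det(L_2-JR)|\geq8^{-m}e^{-\xi n}\geq e^{-2\xi n}.
\end{equation}

\emph{Step 4: the backward map.} Let $\hat E\in\R^{(n+m)\times n}$ have
orthonormal columns spanning $\hat Z$. By
\eqref{eq:detG}--\eqref{eq:detJ}, $|\det M\hat E|\geq e^{-7\xi n}$
w.h.p. Define
\[
 F=\Pi\hat E(M\hat E)^{-1},\qquad H=(\Pi-FM)Z .
\]
Then~\eqref{eq:back} holds. Since $\Pi-FM$ vanishes on $\hat Z$, we have
$\dim H\leq k$. Finally, $\|\Pi\hat E\|\leq1$ gives
\[
 \prod_{j\leq l}s_j(F)\leq\prod_{j\leq l}s_j\big((M\hat E)^{-1}\big)
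 \leq\frac{\|M\|^{n-l}}{|\det M\hat E|}\leq e^{10\xi n}.\qedhere
\]
\end{proof}

\subsection{Quadratic certificates}

We now extract Lyapunov matrices from an arbitrary causal controller.
Fix $\gamma>0$ and subspaces $Z_1,Z_2$ with $\Pi Z_i=\R^n$. For
$P\succeq0$, define $\Phi_i(P)\succeq0$ by
\[
 x^\top\Phi_i(P)x=\gamma^{-2}\min_{z\in Z_i,\ \Pi z=x}(M_iz)^\top PM_iz .
\]
The map $\Phi_i$ is monotone and positively homogeneous. The minimum is
attained by a linear function of $x$, so
\begin{equation}\label{eq:gain}
 \gamma^2\Phi_i(P)=(A_i+B_iK)^\top P(A_i+B_iK)
\end{equation}
for some $K$ depending on $i$ and $P$. For the $\tau$-fold iterate,
$x^\top\Phi_i^\tau(P)x$ is the least value of
$\gamma^{-2\tau}x(\tau)^\top Px(\tau)$ over the trajectories of mode $i$
that start at $x$ and keep $z(t)\in Z_i$.

The following inequalities are a controlled analogue of the dwell-time
conditions of Geromel and Colaneri~\cite{GC}. We need them as necessary
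conditions.

\begin{lemma}[Coupled Riccati inequalities]\label{lem:riccati}
Suppose that a causal controller ensures $z(t)\in Z_{\sigma(t)}$ and
$|x(t)|\leq c\rho^t|x(0)|+r_t$, for some fixed numbers $c$ and $r_t$,
for all $x(0)$ and all $\sigma:\N\to\{1,2\}$ with dwell time $\tau$. Let
$\vartheta=(\rho/\gamma)^2$. If $\vartheta+\vartheta^\tau<1$, there are
$P_1,P_2\succeq I$ such that
\begin{equation}\label{eq:riccati}
 \Phi_i(P_i)\preceq P_i,\quad\Phi_j^\tau(P_j)\preceq P_i
 \quad\text{for }\{i,j\}=\{1,2\}.
\end{equation}
\end{lemma}
\begin{proof}
Since $x(0)$ and $\sigma(0)$ are arbitrary, $\Pi Z_i=\R^n$ holds
automatically. Define nondecreasing sequences by $P_i^{(0)}=0$ and
\begin{equation}\label{eq:iteration}
 P_i^{(h+1)}=I+\Phi_i(P_i^{(h)})+\Phi_j^\tau(P_j^{(h)}).
\end{equation}
Form a binary tree whose nodes $v$ carry a time $t_v$ and a mode. The
root carries time $0$ and mode $i$. One child of a node is reached by
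running the mode of that node for one step. The other is reached by
running the other mode for $\tau$ steps. Each child carries the mode
just run. Every branch defines a signal with dwell time $\tau$.

By causality, the controller started at $x$ produces a well-defined
state $x_v$ at each node. Its inputs are feasible in the minimizations
defining $\Phi_1$ and $\Phi_2$. Induction on $h$, applied to all
subtrees, gives
\[
 x^\top P_i^{(h)}x\leq\sum_{\operatorname{depth}(v)<h}
 \gamma^{-2t_v}|x_v|^2 .
\]
Insert the bound on $|x_v|$, replace $x$ by $sx$, divide by $s^2$, and
let $s\to\infty$. The sum is finite, so the terms $r_t$ disappear and
\[
 P_i^{(h)}\preceq c^2\sum_{d<h}(\vartheta+\vartheta^\tau)^dI .
\]
Hence $P_i^{(h)}$ converges to some $P_i\succeq I$, and
$(1-o(1))P_i\preceq P_i^{(h)}\preceq P_i$. By monotonicity and
homogeneity we may pass to the limit in~\eqref{eq:iteration}, which
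gives~\eqref{eq:riccati}.
\end{proof}

\subsection{Relative position of the certificates}

Let $O_i$ be the orthogonal polar factor of the first $n$ columns of
$W_i$. The law of $W_i$ is left invariant, so the $O_i$ are independent
and Haar distributed on $O(n)$. Lyapunov matrices may be arbitrarily ill
conditioned, but their resolvents almost commute with $O_i$.

\begin{lemma}[Almost commuting resolvents]\label{lem:commute}
Suppose that $\|\Gamma_i\|\leq3$. Let $C=A_i+B_iK$ for any $K$, and let
$P\succeq0$ satisfy $C^\top PC\preceq P$. Then $X=(I+P)^{-1}$ satisfies
\[
 \|O_i^\top XO_i-X\|_n^2\leq56\xi .
\]
\end{lemma}
\begin{proof}
Drop the index $i$ and write $A=W_A+\xi\Gamma_A$. Put
$D=O+\xi\Gamma_A$ and $y=3\xi\leq1/4$, so that $\|D-O\|\leq y$. All but
at most $m$ singular values of $W_A$ equal one. Thus
$\rank(W_A-O)\leq m$ and $\rank(C-D)\leq2m$. Let
$X_C=(I+C^\top PC)^{-1}$ and $X_D=(I+D^\top PD)^{-1}$. Their difference
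has rank at most $4m$ and norm at most one.

Next, $X_D=D^{-1}SD^{-\top}$ with $S=((DD^\top)^{-1}+P)^{-1}$. The
singular values of $D$ lie in $[1-y,1+y]$, so
$(1-y)^2X\preceq S\preceq(1+y)^2X$ and $\|S-X\|\leq9y/4$. Together with
$\|D^{-1}\|\leq4/3$ and $\|D^{-1}-O^\top\|\leq4y/3$, this gives
\[
 \|X_D-O^\top XO\|\leq\tfrac{16}9\cdot\tfrac{9y}4
 +\tfrac{4y}3\cdot\tfrac73\leq24\xi .
\]
Therefore $\Delta=O^\top XO-X_C$ satisfies
$\|\Delta\|_*\leq24\xi n+4m\leq28\xi n$.

The matrix $Y=O^\top XO-X=\Delta+(X_C-X)$ has trace zero, and
$X_C-X\succeq0$ by hypothesis. Hence
$\|X_C-X\|_*=-\tr\Delta\leq\|\Delta\|_*$, and $\|Y\|_*\leq56\xi n$.
Since $\|Y\|\leq1$, we have $\|Y\|_F^2\leq\|Y\|_*$.
\end{proof}

The next lemma is an orthogonal counterpart of the simplest case
of~\cite[Thm.~A]{JK}. That theorem is stated for unitary matrices, so we
include a proof. It follows their strategy of combining a small net with
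concentration of measure.

\begin{lemma}[Approximate commutants are uncorrelated]\label{lem:free}
For each $\beta\in(0,1)$ there is $\omega>0$ such that the following
holds with probability tending to one as $n\to\infty$. Whenever
$0\preceq X_i\preceq I$ and $\|O_i^\top X_iO_i-X_i\|_n\leq\omega$ for
$i=1,2$,
\[
 |\tr_n(X_1X_2)-\tr_nX_1\,\tr_nX_2|\leq\beta .
\]
\end{lemma}
\begin{proof}
Let $\zeta=\beta/11$ and $\omega=\zeta/h$, where the integer $h$ is
chosen below. Equip $\R^{n\times n}$ with $\|\cdot\|_n$, and let
$\mathcal C=\{X:0\preceq X\preceq I\}$. The operator
\[
 \mathcal A_i(X)=\frac1h\sum_{t=0}^{h-1}O_i^{-t}XO_i^t
\]
is a contraction and maps $\mathcal C$ into itself. Any $X_i$ as in the
statement satisfies $\|\mathcal A_i(X_i)-X_i\|_n\leq\zeta$.

The squared singular values of $\mathcal A_i$ sum to
$h^{-2}\sum_{s,t<h}(\tr O_i^{s-t})^2$. By (F3), this is at most $2n^2/h$
with probability tending to one. On that event, at most
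$d=2n^2/(h\zeta^2)$ singular values exceed $\zeta$. So
$\mathcal A_i(\mathcal C)$ lies within $\zeta$ of the unit ball of a
subspace of dimension at most $d$, and is covered by at most
$(3/\zeta)^d$ balls of radius $2\zeta$. Picking a point of
$\mathcal A_i(\mathcal C)$ in each ball that meets it gives a set
$\mathcal N_i\subset\mathcal C$ of size at most $(3/\zeta)^d$. Every
$X_i$ as in the statement is within $5\zeta$ of $\mathcal N_i$.

Let $\Omega$ be Haar distributed on $SO(n)$, independently of $O_1,O_2$.
Replacing $O_2$ by $\Omega O_2\Omega^\top$ preserves the joint law and
replaces $\mathcal N_2$ by $\Omega\mathcal N_2\Omega^\top$. Condition on
$O_1,O_2$, and put $f(X,Y)=\tr_n(XY)-\tr_nX\tr_nY$. For fixed
$X,Y\in\mathcal C$, the function
$\Omega\mapsto f(X,\Omega Y\Omega^\top)$ has mean zero and is
$(2/\sqrt n)$-Lipschitz for $\|\cdot\|_F$. By (F4), its modulus exceeds
$\zeta$ for some pair in $\mathcal N_1\times\mathcal N_2$ with
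probability at most
\[
 2\exp\Big(\frac{4n^2\ln(3/\zeta)}{h\zeta^2}
 -\frac{c_0\zeta^2n^2}4\Big).
\]
This tends to zero if $h$ is large in terms of $\zeta$. On $\mathcal C$,
the function $f$ is $1$-Lipschitz in each argument. Therefore
$|f(X_1,X_2)|\leq11\zeta=\beta$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\omega$ from Lemma~\ref{lem:free} with $\beta=\eps^2/80$. Set
\begin{gather*}
 \xi=\min\{\eps^2/200,\ \omega^2/56\},\qquad l=\lceil\eps n/5\rceil,\\
 \rho=1-\eps,\quad\gamma=1-\eps/2,\quad\tau=\tau_0,\quad
 \Lambda=e^{\eps\tau/4}.
\end{gather*}
Both $n$ and $\tau$ tend to infinity as $\delta\to0$. For small $\delta$
we therefore have, with $\vartheta=(\rho/\gamma)^2$,
\begin{equation}\label{eq:small}
 l\leq\eps n/4,\quad\vartheta+\vartheta^\tau<1,\quad
 \Lambda^{-2}<\eps^2/80 .
\end{equation}
Replacing $M_i$ by $M_i/a$ and $z(t)$ by $a^{-t}z(t)$ reduces the
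problem to $a=1$. This preserves subspace constraints on $z(t)$ and
turns the offset $r$ into $r_t=ra^{-t}$, which Lemma~\ref{lem:riccati}
allows.

For small $\delta$, the following hold together with probability at
least $1-\eps$. All $\|\Gamma_i\|$ are at most $3$, which gives the
claim on singular values. The conclusion of Lemma~\ref{lem:free} holds
for every pair of modes. The conclusion of Lemma~\ref{lem:backward}
holds for every mode, both for $Z=V_i$ and for the graph of $K_i$. We
work on this event.

Suppose that modes $1$ and $2$ received at most $n+k$ samples each, and
that (i) or (ii) fails. If (i) fails, let $Z_i$ be the graph of $K_i$.
If (ii) fails, let $Z_i=V_i$ and recall Lemma~\ref{lem:confine}. In
either case, Lemma~\ref{lem:riccati} yields $P_1,P_2\succeq I$
satisfying~\eqref{eq:riccati}. Label the two modes so that the $l$-th
smallest eigenvalue $\theta$ of $P_1$ is at most the $l$-th smallest
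eigenvalue of $P_2$. Put $Q=\Phi_2^\tau(P_2)$. By~\eqref{eq:riccati} and
monotonicity,
\begin{equation}\label{eq:three}
 Q\preceq P_1,\qquad\Phi_1(P_1)\preceq P_1,\qquad\Phi_2(Q)\preceq Q .
\end{equation}

\emph{Step 1: $Q$ has many large eigenvalues.} Take $F$ and $H$ from
Lemma~\ref{lem:backward} for $Z_2$. By (F5) and~\eqref{eq:vol},
\[
 s_l(F^\tau)\leq e^{10\xi n\tau/l}\leq e^{50\xi\tau/\eps}\leq\Lambda .
\]
Let $N=H+FH+\dots+F^{\tau-1}H$. Let $S$ be spanned by eigenvectors of
$P_2$ for its $l$ smallest eigenvalues, and $U$ by the $l$ leading left
singular vectors of $F^\tau$. The subspace
$\mathcal Y=(N+F^\tau S+U)^\perp$ satisfies
\[
 \dim\mathcal Y\geq n-k\tau-2l\geq\eps n/2 .
\]
Take a trajectory of mode $2$ that starts at $x\in\mathcal Y$ and keeps
$z(t)\in Z_2$. By~\eqref{eq:back}, $x(t)-Fx(t+1)\in H$ at every step, so
$x-F^\tau x(\tau)\in N$. Let $y$ be the orthogonal projection of
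$x(\tau)$ onto $S^\perp$. Using in turn that $x$ is orthogonal to $N$,
$F^\tau S$ and $U$,
\[
 |x|^2=x^\top F^\tau x(\tau)=x^\top F^\tau y\leq\Lambda|x||y| .
\]
Hence $x(\tau)^\top P_2x(\tau)\geq\theta|y|^2\geq\theta\Lambda^{-2}|x|^2$.
Since $\gamma^{-2\tau}\geq e^{\eps\tau}=\Lambda^4$, minimizing over the
trajectory gives $x^\top Qx\geq\Lambda^2\theta|x|^2$ on $\mathcal Y$. So
at least $\eps n/2$ eigenvalues of $Q$ are at least $\Lambda^2\theta$.

\emph{Step 2: two nearly orthogonal matrices.} Define
\[
 X_1=\Big(I+\frac{P_1}\theta\Big)^{-1},\qquad
 X_2=I-\Big(I+\frac Q{\Lambda^2\theta}\Big)^{-1}.
\]
Both lie between $0$ and $I$. The definition of $\theta$ gives
$\tr_nX_1\geq l/(2n)\geq\eps/10$, and Step~1 gives $\tr_nX_2\geq\eps/4$.
Moreover, $X_2\preceq Q/(\Lambda^2\theta)\preceq P_1/(\Lambda^2\theta)$.
By~\eqref{eq:small},
\begin{equation}\label{eq:orth}
 \tr_n(X_1X_2)\leq\Lambda^{-2}\tr_n(X_1P_1/\theta)
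 \leq\Lambda^{-2}<\frac{\eps^2}{80}.
\end{equation}

\emph{Step 3: the contradiction.} By~\eqref{eq:gain}, \eqref{eq:three}
and $\gamma<1$, Lemma~\ref{lem:commute} applies to $P_1/\theta$ in mode
$1$ and to $Q/(\Lambda^2\theta)$ in mode $2$. Thus
$\|O_i^\top X_iO_i-X_i\|_n\leq\sqrt{56\xi}\leq\omega$ for $i=1,2$.
Lemma~\ref{lem:free} now gives
\[
 \tr_n(X_1X_2)\geq\frac\eps{10}\cdot\frac\eps4-\frac{\eps^2}{80}
 =\frac{\eps^2}{80},
\]
which contradicts~\eqref{eq:orth}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have quantified the cost of ending the initialization before the
modes are identified. For the plants~\eqref{eq:ensemble} with $\xi$ and
$m/n$ small and $(1-\eps)a\geq1$, the least dwell time attainable from
$n+k$ samples per mode lies between $(1-\eps)n/k$ and
$\lceil n/k\rceil+1$. The lower bound holds for gains computed from the
data and for causal controllers with a uniform data-based guarantee.
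Since it lets the controller measure the mode, faster detection cannot
remove it. It remains open whether a bound of the same order holds for
fully actuated plants, where feedback is no longer a low-rank
perturbation. Nor do we know how noise changes the upper bound, which
here relies on exact measurements.

\end{document}
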